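# THE RETURN ESTIMATOR CAN DECIDE WHETHER OPTIMISTIC POLICY ITERATION CONVERGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo optimistic policy iteration can cycle when states are selected from a fixed nonuniform law. The known cycles are attractors of the mean dynamics and trap every bounded unbiased return estimator. We ask whether the choice among such estimators can itself decide convergence, and show that it can. For one fifteen-state MDP and one sampling law, exact evaluation converges almost surely from every initial value. The ordinary Monte Carlo return cycles from an open set of initial values, with probability arbitrarily close to one under small Robbins–Monro stepsizes. The still noisier geometric-horizon return again converges almost surely. Changing the costs, while preserving the mean dynamics up to translation, produces every other combination of outcomes for the two sampled returns. The cause is a linear dependence among three greedy comparisons: while two of them chatter, the third follows the noisier one, however small the stepsize. The conclusions persist under perturbations of the discount factor, the sampling law, the state costs, and the positive transition probabilities.

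## 1 INTRODUCTION

Monte Carlo optimistic policy iteration (OPI) repeatedly selects a state, samples a return under the current greedy policy, and moves that state's value estimate toward the return. Tsitsiklis (2002) proved convergence when states are selected uniformly. Anonymous (2026) showed that a fixed nonuniform law can produce an attracting cycle.

Both results hold for every bounded unbiased estimator. The second paper uses a geometric-horizon return and points out that this choice plays no part in its cycle. That is what one expects from stochastic approximation. If state $i$ is selected with probability $q_i$, all unbiased estimators share the mean dynamics

$$\dot J=D\big(J^{\mu(J)}-J\big),\qquad D=\operatorname{diag}(q),\tag{1}$$

and square-summable stepsizes make the accumulated noise converge.

Is convergence therefore a property of the MDP and the sampling law alone? We prove that it is not. Near a policy tie, fluctuations that vanish with the stepsize can still determine how often each policy is used. Those frequencies affect the drift by an amount that does not vanish.

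**Contributions.** First, we separate exact evaluation, the full discounted return, and the geometric-horizon return (Theorem 1). Mean-zero noise can create cycling, and additional mean-zero noise can remove it. Second, for the same construction we give a criterion that predicts the outcome from the range and variance of the returns at three states (Theorem 2). Third, we show that the separation holds on an open set of parameters among MDPs with the given transition supports and state-dependent costs (Section 4).

**Relation to convergence results.** To our knowledge, no earlier result separates two bounded unbiased estimators for this recursion. The separation shows that a necessary and sufficient condition for convergence must refer to the estimator. Even for the ordinary Monte Carlo return, such a condition cannot be read from the phase portrait of (1) or of its differential inclusion. Section 5 discusses the closest work.

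## 2 SETUP AND THE ROLE OF DEPENDENT TIES

Consider a finite MDP with discount factor $\alpha\in(0,1)$, transition rows $P(i,a)$, and costs $g(i)$ that depend only on the state. Costs are minimized. A deterministic stationary policy $\mu$ has value $J^\mu=(I-\alpha P_\mu)^{-1}g$. It is greedy for $J$ if $\mu(i)$ minimizes $P(i,a)J$ at every state. A policy that is greedy for its own value attains the optimal value $J^*$. We call $(\alpha,P,g,q)$ an *instance*.

An *estimator* is a family of bounded random variables $R(i,\mu)$ with means $J^\mu(i)$. At iteration $t$, choose a greedy policy $\mu_t$ for $J_t$ by any fixed measurable rule. Draw $I_t\sim q$ independently of the history $\mathcal F_t$, draw a fresh copy $R_t$ of $R(I_t,\mu_t)$, and set

$$J_{t+1}=J_t+\gamma_te_{I_t}\big(R_t-J_t(I_t)\big).\tag{2}$$

Stepsizes are *admissible* if they are deterministic, nonincreasing, contained in $(0,1]$, and satisfy $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

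**Three estimators.** Let $(S_n)$ follow $\mu$ from $S_0=i$, and let $N$ be independent with $\mathbb P(N=n)=(1-\alpha)\alpha^n$. Define

$$R^{\rm ex}=J^\mu(i),\qquad R^{\rm full}=\sum_{n\ge0}\alpha^ng(S_n),\qquad R^{\rm geo}=\frac{g(S_N)}{1-\alpha}.$$

Each is a conditional expectation of the next, so the variances are nondecreasing from left to right. State selection remains random under all three.

**Mean dynamics at ties.** At a tie, (1) is replaced by

$$\dot J\in H(J)=D\operatorname{co}\{J^\mu-J:\mu\text{ greedy for }J\}.$$

For general switched systems, two intersecting switching surfaces can leave the sliding velocity undetermined. OPI is more rigid.

**Proposition 1 (Independent ties).** *Suppose that at $J$ two actions $0,1$ tie at each state in a set $\mathcal C$, and no other ties occur. Let $\mu$ be greedy and put $n_i=P(i,0)-P(i,1)$. If the matrix*

$$\big(n_iD(I-\alpha P_\mu)^{-1}e_j\big)_{i,j\in\mathcal C}$$

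*is nonsingular, then at most one vector of $H(J)$ is tangent to all these tie surfaces.*

*Proof.* For any greedy $\nu$, the vector $(I-\alpha P_\mu)(J^\nu-J^\mu)=J^\nu-g-\alpha P_\mu J^\nu$ vanishes outside $\mathcal C$ (compare Dadashi et al., 2019). Two elements of $H(J)$ therefore differ by $D(I-\alpha P_\mu)^{-1}c$ with $c$ supported on $\mathcal C$. If both are tangent, nonsingularity gives $c=0$. □

Our construction avoids this rigidity by using three ties with linearly dependent normals.

## 3 COUNTEREXAMPLE AND MAIN RESULTS

Fix

$$\omega=10^{-6},\quad \eta=\omega^6,\quad \lambda=\eta^6,\quad \kappa=\frac{\lambda}{100},\quad \theta=\frac{\kappa}{100},\quad \varepsilon=\frac{\theta}{1-\lambda+\theta},\quad d=2000,\quad K=\eta^{-2}.$$

The MDP has fifteen states, of which only $C_0,\dots,C_3$ offer a choice. The table writes successor laws as convex combinations of states, with $k\in\{1,2\}$.

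| state | action 0 | action 1 |
|---|---|---|
| $C_0$ | $(1-\varepsilon)X_1+\varepsilon[\lambda C_3+(1-\lambda)\partial]$ | $(1-\varepsilon)[(1-\kappa)X_2+\kappa X_3]+\varepsilon[\lambda C_3+(1-\lambda)U]$ |
| $C_k$ | $X_3$ | $Z_k$ |
| $C_3$ | $X_3$ | $\omega Z_1+(1-\omega)Z_2$ |
| $X_1,X_2,X_3$ | $C_0$ | |
| $Z_k$ | $\frac12B_k^++\frac12B_k^-$ | |
| $B_k^\pm$ | $(1-\eta)C_k+\eta\,\partial$ | |
| $U,\partial$ | $\partial$ | |

The sampling law is $q_i=\rho_i/\Sigma$, where

$$\rho_{X_1}=2d,\qquad \rho_{X_2}=d,\qquad \rho_{X_3}=\tfrac1{10},\qquad \rho_i=1\text{ otherwise},\qquad \Sigma=\sum_i\rho_i.$$

The *base costs* are $g(Z_1)=1/2$, $g(Z_2)=2\eta$, $g(U)=1$, and zero elsewhere. For $L>0$ and $j,k\in\{1,2\}$, form $g^{jk}$ by making two additions:

- Add $+L$ at $B_j^+$ and $-L$ at $B_j^-$.
- Add $\alpha L^2$ at $Z_k$ and $-L^2$ at both $B_k^+$ and $B_k^-$.

The first addition is a fair lottery. The second is potential-based shaping (Ng et al., 1999).

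Call the eleven states other than $B_1^\pm,B_2^\pm$ the *core*. The additions leave every policy value unchanged on the core and shift the other four values by policy-independent constants. Greedy comparisons involve only core states. Thus all four cost vectors $g^{jk}$ give the same mean dynamics up to translation.

We use two terms for the outcome on a given instance.

- An estimator **converges** if $J_t\to J^*$ almost surely for every $J_0$ and every admissible stepsize sequence.
- An estimator **cycles** if there are a nonempty open set $\mathcal O$ and $C<\infty$ such that, for every $J_0\in\mathcal O$ and every admissible stepsize sequence,

$$\mathbb P\Big(\liminf_tJ_t(X_2)\le0.1\ \text{ and }\ \limsup_tJ_t(X_2)\ge0.9\Big)\ge1-C\sum_t\gamma_t^2.\tag{3}$$

For $\gamma_t=a(t+t_0)^{-\beta}$ with $\beta\in(1/2,1]$, the right side tends to one as $t_0\to\infty$.

**Theorem 1 (Separation of unbiased estimators).** *Let $\alpha<1$ be sufficiently close to one, and then let $L$ be sufficiently large. For the transition law and sampling law above, the outcomes are as follows.*

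| costs | $R^{\rm ex}$ | $R^{\rm full}$ | $R^{\rm geo}$ |
|---|---|---|---|
| $g^{11}$ | converges | converges | converges |
| $g^{12}$ | converges | converges | **cycles** |
| $g^{21}$ | converges | **cycles** | converges |
| $g^{22}$ | converges | **cycles** | **cycles** |

In the third row, averaging out the random horizon reduces variance and destroys convergence. Averaging out the trajectory as well restores it. Every trajectory reaches the cost-free state $\partial$, so both sampled returns are observable from a finite rollout.

Theorem 1 follows from a criterion for general estimators. Call an estimator *$k$-dominant*, for $k\in\{1,2\}$, if there is $m>K^2$ such that, for every policy $\mu$,

$$\begin{aligned}
\|R(i,\mu)\|_\infty&<m &&\text{for } i\in\{X_3,Z_1,Z_2\},\\
\operatorname{Var}R(Z_k,\mu)&>Km,\\
\operatorname{Var}R(i,\mu)&<m/K &&\text{for } i\in\{X_3,Z_{3-k}\}.
\end{aligned}\tag{4}$$

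The *reference model* has the base costs and $\alpha=1$. Its policy values are finite because absorption takes finite expected time. A discounted instance is *$\delta$-close* if it has the same transition supports and its $P$, $q$, and core policy values differ from those of the reference model by less than $\delta$ in every entry.

**Theorem 2 (Variance criterion).** *There is $\delta_0>0$ such that, on every $\delta_0$-close instance, exact evaluation and every 1-dominant estimator converge, whereas every 2-dominant estimator cycles.*

For example, start with exact evaluation and add a sufficiently large symmetric two-point noise to the return at $Z_2$ alone. This creates cycling. Adding a much larger noise at $Z_1$ then restores convergence.

### 3.1 Mechanism

Write a policy as $s=(s_0,\dots,s_3)\in\{0,1\}^4$, where $s_j$ is the action at $C_j$. Put

$$x_j=J(X_j),\qquad z_k=J(Z_k),\qquad u=x_1-(1-\kappa)x_2-\kappa x_3.$$

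The greedy rule selects $s_j=1$ when $y_j>0$ and $s_j=0$ when $y_j<0$, where the four *guards* are

$$\begin{gathered}
y_0=u-\theta\big(J(U)-J(\partial)\big),\qquad y_1=x_3-z_1,\qquad y_2=x_3-z_2,\\
y_3=\omega y_1+(1-\omega)y_2.
\end{gathered}\tag{5}$$

The states $X_1,X_2,X_3$ share one policy value $F$ but learn it at different rates. A small sudden increase in $F$ moves $x_1$ ahead of $x_2$ and makes the costly action at $C_0$ look preferable. That action raises $F$ to about one, and it stays greedy until the slow estimate $x_3$ has nearly caught up. We call this episode a *pulse*.

After a pulse, $z_1$ and $z_2$ fall until they meet $x_3$. The actions $s_1$ and $s_2$ then chatter, holding $y_1$ and $y_2$ at zero. The mean dynamics require $s_1=1$ for a fraction $O(\eta)$ of the time and $s_2=1$ for more than a third of the time.

The guard $y_3$ now vanishes as well, and the mean dynamics do not determine how often $s_3=1$. The fluctuations do. If $y_1$ fluctuates much more widely than $y_2$, then $s_3$ follows $s_1$ and has almost no effect. If $y_2$ fluctuates much more widely, then $s_3$ follows $s_2$. In the second case the average of $F$ jumps by at least $\lambda/4$, which starts another pulse.

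### 3.2 Limit paths

Appendix A defines *limit paths*, which are subsequential limits of the recursion as the stepsizes, accumulated noise, and distance from the reference model vanish. Each carries policy frequencies $p_s(\tau)$. We write $\langle h\rangle=\sum_sp_sh(s)$. The next proposition records information about these frequencies that the differential inclusion omits.

**Proposition 2 (Selection by fluctuations).** *The following inequalities hold almost everywhere on the indicated intervals of a limit path.*

*(S1) For exact or 1-dominant estimators, on every interval where $y_0<0$, $y_2\le0$, and $x_3>5/9-\eta$,*

$$\langle s_3\rangle\le\omega+(\omega/\eta)\langle s_1\rangle.$$

*(S2) For 2-dominant estimators, on every interval where $y_1=0$ and $x_3\ge0.8$,*

$$\langle s_2s_3\rangle\ge\langle s_2\rangle-\omega-5\langle s_0\rangle.$$

These inequalities suffice to decide the long-run behavior. Define the open set

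$$\mathcal A=\{u<0,\ \ 0.98<x_3<1,\ \ 1.4<z_1<1.6,\ \ y_2<\omega/10\}.$$

**Proposition 3 (Extinction and recurrence).**

*(a) For exact or 1-dominant estimators, every limit path has all four guards strictly negative at all times $\tau\ge\tau^*:=1003+1/\theta$.*

*(b) For 2-dominant estimators, every limit path starting in $\overline{\mathcal A}$ visits $\{x_2<0.1\}$, then $\{x_2>0.9\}$, and then $\mathcal A$, at times in $[1/2,60]$.*

### 3.3 From limit paths to the stochastic recursion

*Proof sketch of Theorems 1 and 2.* By compactness, the finite-time conclusions of Proposition 3 hold for sample paths whose stepsizes and remaining martingale fluctuations are small enough. Almost every path eventually meets these requirements, so part (a) gives convergence. For suitable $J_0$, they hold from the start with probability at least $1-C\sum_t\gamma_t^2$. Part (b) can then be applied indefinitely, which gives cycling.

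Under $g^{jk}$, the shaping terms cancel in the full return, and the lottery makes that return $j$-dominant. The geometric return sees only one cost, so the larger shaping terms survive and make it $k$-dominant. Appendix D gives the complete arguments.

## 4 ROBUSTNESS

The dependence among the guards in (5) comes from the transition supports and requires no tuning of probabilities.

**Proposition 4 (Persistence).** *Fix one of the four instances in Theorem 1. Its row of the table remains valid under all sufficiently small perturbations of the discount factor, the sampling law, the fifteen state costs, and the transition probabilities within their supports.*

*Proof.* Appendix D shows that the instance is $\delta_0$-close and that both sampled returns satisfy (4). These are finitely many strict inequalities. Policy values and return variances are continuous in $(\alpha,P,g)$ for $\alpha<1$. With the supports fixed, so are the essential suprema of the absolute returns. The inequalities therefore persist, and Theorem 2 applies. □

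## 5 RELATED WORK

The closest antecedent is Anonymous (2026), which certifies an attracting orbit without sliding and lifts it to the stochastic recursion for every suitably bounded unbiased return. We take the recursion, the geometric-horizon estimator, and the form of the probability bound (3) from that paper. Chen (2026) constructs three-state cycles at prescribed sampling probabilities and proves convergence for all two-state MDPs. One version of that preprint asks for a necessary and sufficient condition on $(P,g,D)$ that excludes attracting cycles. Theorem 1 shows that such a condition could not also characterize stochastic convergence for each estimator.

For action-value methods, Delattre & Fournier (2026) prove convergence when the discount factor is below one half. Oliviers & Vinnicombe (2026a) prove convergence under uniform updates within each state, and Oliviers & Vinnicombe (2026b) give counterexamples based on update frequencies and learning rates. None of these results separates unbiased estimators on a fixed instance.

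Differential-inclusion methods constrain the limit sets of stochastic approximation (Benaïm et al., 2005) and explain sliding in Q-learning with linear approximation (Gopalan & Thoppe, 2022). They assign the same inclusion to all the estimators compared here. Our use of a small-martingale event follows the lock-in method of Borkar (2002).

The idea that small-scale effects can select a sliding motion is known in nonsmooth dynamics. Jeffrey et al. (2016) study several such effects, including noise, at intersecting discontinuity surfaces. In queueing theory, Dai et al. (2004) show that the stability of a network can depend on its distributions beyond their means. Our occupation estimates are discrete versions of the Itô–Tanaka argument. The contribution here is to realize such a selection within the constraints of tabular greedy control, and to make it separate global almost-sure convergence from cycling.

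## 6 LIMITATIONS AND CONCLUSION

Under nonuniform state selection, replacing one bounded unbiased return by another can change whether OPI converges. The effect survives vanishing stepsizes and is not monotone in the amount of noise.

The construction is an existence proof. Its scales are extremely far apart, we do not compute the required $\alpha$, $L$, or $C$, and we make no claim about how common the effect is in applications. Cycling means the recurrent oscillation (3); convergence to a single periodic orbit is not asserted. Proposition 4 does not cover new transitions or action-dependent costs, either of which can break the dependence in (5). Whether two estimators can be separated on an open set in the space of all MDPs remains open.

**Appendix roadmap.** Appendix A computes the reference values and constructs limit paths. Appendices B and C prove Propositions 2 and 3. Appendix D proves the two theorems. No step relies on simulation or computer verification.

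## A REFERENCE VALUES AND LIMIT PATHS

### A.1 Policy values and guard drifts

In the reference model, write $F=J^s(X_j)$, $T_k=J^s(Z_k)$, and $W=J^s(C_3)$. The evaluation equations give

$$F=(1-\lambda)s_0+\lambda W,\qquad W=(1-s_3)F+s_3\big(\omega T_1+(1-\omega)T_2\big),$$

$$T_k=\begin{cases}g(Z_k)+(1-\eta)F,&s_k=0,\\ g(Z_k)/\eta,&s_k=1.\end{cases}$$

All these values are nonnegative, and

$$\max\{s_0,\lambda s_2s_3\}\le F\le s_0+\lambda\big(3s_3+\omega s_1/\eta\big)\le s_0+\eta.\tag{6}$$

Indeed, $s_3=0$ gives $F=s_0$. If $s_3=1$, then $W\le F+2+\omega s_1/(2\eta)$, which gives the upper bound. Hence $F<2$, so $T_k\ge F$, $W\ge F$, and $F\ge s_0$. Finally, $s_2=s_3=1$ gives $W\ge1$ and $F\ge\lambda$.

Let $\mathcal B$ be the product, over core states $i$, of the intervals $[\min_sJ^s(i),\max_sJ^s(i)]$. On $\mathcal B$,

$$0\le x_j\le1+\eta,\qquad \tfrac12\le z_1\le\tfrac1{2\eta},\qquad 2\eta\le z_2\le2,\qquad y_0=u-\theta.$$

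Measure ODE time in increments $\bar\gamma_t=\gamma_t/\Sigma$. For $k=1,2$, the drift of $y_k$ under policy $s$ is

$$b_k=\tfrac1{10}(F-x_3)-(T_k-z_k)=0.9x_3-y_k+0.1F-T_k.\tag{7}$$

The formulas for $T_k$ give the following bounds on $\mathcal B$:

- **(D1)** $|b_k|<1/\eta$.
- **(D2)** If $s_k=1$ and $y_k\ge0$, then $b_k<-1/2$.
- **(D3)** If $s_k=0$ and $y_k\le0$, then $b_k\ge0.9x_3-1/2-F$.
- **(D4)** For every policy, $b_1\le0.9x_3-y_1-1/2-0.8F$.

### A.2 Test functions and martingales

For a dominant estimator, take $m$ from (4). For exact evaluation, set $m=10/\omega$. Put $\ell_t=m\gamma_t$ and $\Lambda=10/\omega^2$. Define $\phi_1,\phi_2$ by $\phi_1(0)=\phi_2(0)=0$ and

$$\phi_1'(r)=\min\{r^+,1\},\qquad \phi_2'(r)=\max\{-2/\omega,\min\{r,2/\omega\}\},$$

and let

$$\phi_3(r)=\big(\min\{(r+\Lambda+2)^+,\ \Lambda+4\}\big)^2.$$

Let $V_t(y)$ be one of $\ell_t\phi_1(y/\ell_t)$, $\ell_t\phi_2(y/\ell_t)$, or $\gamma_t\phi_3(y/\gamma_t)$. Let $Y_t$ be one of $\pm y_1(J_t)$ or $\pm y_2(J_t)$, and define

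$$G_t=\bar\gamma_t^{-1}\,\mathbb E\big[V_t(Y_{t+1})-V_t(Y_t)\mid\mathcal F_t\big].$$

Each $\phi_i$ is Lipschitz, and $\phi_i(r)-r\phi_i'(r)$ is bounded. Differentiating in the scale therefore gives $|V_{t+1}(y)-V_t(y)|\le c\,m(\gamma_t-\gamma_{t+1})$, with an absolute constant $c$. Telescoping yields

$$\sum_{t=a}^{b-1}\bar\gamma_tG_t=V_b(Y_b)-V_a(Y_a)-(M_b-M_a)+O(m\gamma_a),\tag{8}$$

where $M$ is a martingale. Let $\mathcal M$ consist of these finitely many martingales together with the martingale parts of the fifteen coordinates of $J_t$.

A sample path of a $\delta$-close instance is *$\delta$-calm from $t_0$* if:

1. $m\gamma_{t_0}\le\delta$;
2. every martingale in $\mathcal M$ has oscillation at most $\delta$ on $[t_0,\infty)$;
3. the core of $J_t$ is within $\delta$ of $\mathcal B$, in the sup norm, for all $t\ge t_0$.

Such a path is also $\delta$-calm from every later index.

**Lemma 1 (Calm paths).** *Fix a $\delta/4$-close instance and an exact or dominant estimator.*

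*(a) Almost every path is $\delta$-calm from some index.*

*(b) If the core of $J_0$ is within $\delta/4$ of $\mathcal B$, the path is $\delta$-calm from $0$ with probability at least $1-C\sum_t\gamma_t^2$. The constant $C$ is uniform over admissible stepsizes and bounded sets of initial values.*

*(c) Almost surely, if $\mu_t$ is eventually equal to a fixed policy $\mu$, then $J_t\to J^\mu$.*

*Proof.* Each update is a convex combination, so the iterates are bounded in terms of $J_0$ and the returns. The martingales in $\mathcal M$ thus have increments $O(\gamma_t)$ and converge almost surely.

Fix a coordinate $i$ with martingale part $M$, shifted so that $M_{t_0}=0$. Define

$$\xi_{t_0}=0,\qquad \xi_{t+1}=(1-\gamma_tq_i)\xi_t+M_{t+1}-M_t.$$

Then $\xi_{t+1}-M_{t+1}$ is a convex combination of $\xi_t-M_t$ and $-M_t$. Hence $|\xi_t|\le2\sup_{r\ge t_0}|M_r|$. Moreover, $J_t(i)-\xi_t$ is a convex combination of $J_{t_0}(i)$ and the values $J^{\mu_r}(i)$ for $t_0\le r<t$. The weight on $J_{t_0}(i)$ tends to zero. Taking $t_0$ large proves (a) and (c).

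For (b), Doob's inequality shows that all the martingales stay within $\delta/4$ of their starting values with probability at least $1-C\sum_t\gamma_t^2$. On this event, conditions 2 and 3 hold from $0$. Enlarge $C$ to at least $m^2/\delta^2$, so that the bound is vacuous when condition 1 fails. □

### A.3 Limit paths

Consider a sequence of $\delta_n$-calm paths with $\delta_n\to0$, each shifted so that its calm portion begins at ODE time zero. The instance, estimator, and stepsizes may depend on $n$. We require the estimators to be all exact, all 1-dominant, or all 2-dominant.

The core drifts are uniformly bounded, while the mesh and the martingale terms vanish. By Arzelà–Ascoli, a subsequence of the interpolated cores converges locally uniformly to a Lipschitz path $J(\tau)$ in $\mathcal B$. Along a further subsequence, the indicators of the sixteen policies converge weak-* to frequencies $p_s(\tau)$. The pair $(J,p)$ is a *limit path*. Almost everywhere,

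$$\dot J(i)=\rho_i\big(\langle J^s(i)\rangle-J(i)\big),\qquad \langle s_j\rangle=\begin{cases}1&\text{if }y_j>0,\\0&\text{if }y_j<0.\end{cases}\tag{9}$$

The first identity follows by passing to the limit in the summed recursion. The second holds because the guards converge locally uniformly.

Before the limit, $y_1$ and $y_2$ are exactly as in (5), since the rows at $C_1,C_2$ are deterministic. Also $y_3=\omega_ny_1+(1-\omega_n)y_2$ exactly, with $\omega_n\to\omega$. The bounds (6) and (D1)–(D4) hold up to a uniform $o(1)$.

## B PROOF OF PROPOSITION 2

Fix a compact subinterval $I$ of an interval in the statement. For a condition $E$ on the current iterate and policy, define

$$\operatorname{occ}(E)=\limsup_n\frac1{|I|}\sum_t\bar\gamma_t\mathbf 1\{E\text{ holds at }t\},$$

where the sum runs over indices whose ODE time lies in $I$. For a condition on the policy alone, this is a limit and equals the corresponding average of $p$. By (8), the sum of $\bar\gamma_tG_t$ over these indices equals the change in $V$ plus $o(1)$. Below, $n$ is large and we omit the index $t$.

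Write $\mathbb E[(\Delta y_k)^2\mid\mathcal F_t]=\gamma\bar\gamma\,v_k$. Only updates at $X_3$ and $Z_k$ change $y_k$, so

$$v_k=(0.1+o(1))\,\mathbb E\big(R(X_3,\mu)-x_3\big)^2+(1+o(1))\,\mathbb E\big(R(Z_k,\mu)-z_k\big)^2.$$

Each squared difference between a policy value and its estimate is at most $K$. For a $k$-dominant estimator, $K<m/K$, and (4) gives

$$v_k\ge Km/2,\qquad v_{3-k}\le3m/K,\qquad |\Delta y_k|\le2\ell.\tag{10}$$

For exact evaluation, $v_2\le5=\omega m/2$.

**Step 1: the quiet guard has short excursions.** In case (S1), apply $\phi_1$ to $y_2$. Since $0\le\phi_1''\le1$, and $y_2>0$ forces $s_2=1$, (D2) gives

$$G\le\phi_1'(y_2/\ell)\,b_2+\frac{v_2}{2m}\le-\tfrac12\mathbf 1\{y_2>\ell\}+\frac\omega4.$$

At both endpoints, $0\le V\le y_2^+\to0$. Therefore

$$\operatorname{occ}(y_2>\ell)\le\omega/2.\tag{11}$$

In case (S2), apply $\phi_1$ to $-y_1$. When $y_1<0$, (D3) and (6) give $b_1\ge1/5-s_0$. Thus

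$$G\le-\tfrac15\mathbf 1\{y_1<-\ell\}+s_0+\frac\omega{10}.$$

The endpoint terms again vanish, so

$$\operatorname{occ}(y_1<-\ell)\le5\operatorname{occ}(s_0=1)+\omega/2.\tag{12}$$

**Step 2: the noisy guard is rarely small.** For a $k$-dominant estimator, apply the convex function $\phi_2$ to $y_k$. If $|y_k|\le\ell/\omega$, then by (10) the whole next step lies in the region where $\phi_2''=1$. Using (D1),

$$G\ge-\frac2{\omega\eta}+\frac K4\mathbf 1\{|y_k|\le\ell/\omega\}.$$

The function $\phi_2$ is $2/\omega$-Lipschitz, and the limiting $y_k$ is $1/\eta$-Lipschitz in time. The change in $V$ is therefore at most $2|I|/(\omega\eta)+o(1)$. Consequently,

$$\operatorname{occ}(|y_k|\le\ell/\omega)\le\frac{16}{K\omega\eta}\le\frac\omega2.\tag{13}$$

**Step 3: exact evaluation.** Here random state selection supplies the required fluctuations. Work in case (S1), where $s_0=0$, and put

$$E=\{s_1=0,\ y_1\ge-\ell/\omega\}.$$

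Note that $\ell/\omega=\Lambda\gamma$. Apply $\phi_3$ to $r=y_1/\gamma$.

Suppose first that $s_1=0$, so $r\le0$. An update at $Z_1$ sends $r$ to $(1-\gamma)r+x_3-T_1\le2$. An update at $X_3$ lowers $r$ by $x_3-F\in[0.55,2]$. The function $\phi_3$ is convex on $(-\infty,2]$ and has second derivative $2$ on $(-\Lambda-2,2)$. On $E$, the update at $X_3$ therefore contributes at least $(0.1+o(1))(0.55)^2>1/40$ to $G$ beyond the linear term. For that linear term, (D3) gives $b_1\ge-2\eta$, while $0\le\phi_3'(r)\le2(\Lambda+2)$.

If instead $s_1=1$, the bound $0\le\phi_3\le(\Lambda+4)^2$ gives $G\ge-2\Lambda^2$. In both cases,

$$G\ge\tfrac1{40}\mathbf 1_E-5\Lambda\eta-2\Lambda^2s_1.$$

Since $V=O(\gamma)$, it follows that

$$\operatorname{occ}(E)\le200\Lambda\eta+80\Lambda^2\operatorname{occ}(s_1=1)\le\frac\omega2+\Big(\frac\omega\eta-1\Big)\operatorname{occ}(s_1=1).\tag{14}$$

The last inequality uses $\Lambda=10^{13}$ and $\eta=10^{-36}$. For a 1-dominant estimator, the final bound in (14) also holds, by (13), because $E\subset\{|y_1|\le\ell/\omega\}$.

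**Step 4: the third comparison.** If $s_3=1$ and $y_2\le\ell$, then $y_3\ge0$ gives $y_1\ge-\ell(1-\omega_n)/\omega_n\ge-\ell/\omega$. Hence

$$s_3\le s_1+\mathbf 1_E+\mathbf 1\{y_2>\ell\}.$$

With (11) and (14), this gives (S1) averaged over $I$.

If $s_2=1$, $|y_2|>\ell/\omega$, and $y_1\ge-\ell$, then $y_2>\ell/\omega$ and $y_3>0$. Hence

$$s_2s_3\ge s_2-\mathbf 1\{|y_2|\le\ell/\omega\}-\mathbf 1\{y_1<-\ell\}.$$

With (12) and (13), this gives (S2) averaged over $I$. Since $I$ was arbitrary, both inequalities hold almost everywhere. □

## C PROOF OF PROPOSITION 3

Put $f=\langle F\rangle$. Statements about derivatives and frequencies hold almost everywhere. We use the fact that a Lipschitz function has derivative zero almost everywhere on each level set.

By (D2), each of $y_1^+,y_2^+$ decreases at rate at least $1/2$ until it vanishes, and then remains zero. On $\{y_k=0\}$, (7) gives

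$$\langle T_k\rangle=0.9x_3+0.1f.\tag{15}$$

Because $T_1\ge s_1/(2\eta)$, it follows that

$$\langle s_1\rangle\le3\eta\quad\text{on }\{y_1\le0\}.\tag{16}$$

Finally, (9) and the nonnegativity of $f$ and $x_j$ give

$$\dot u=-2du+(1-\kappa)d(f-x_2)+\kappa(2d-0.1)(f-x_3)\le2d(f-u).\tag{17}$$

### C.1 Extinction

After time $3$, both $y_1$ and $y_2$ are nonpositive. We first show that $\langle s_3\rangle\le4\omega$ at subsequent times with $u<\theta$. Where $x_3\ge5/9$, this follows from (S1) and (16). Where $x_3<5/9$, (D4) gives $\dot y_1<0$ on $\{y_1=0\}$, so that set of times is null. At the remaining times $y_3<0$ and $\langle s_3\rangle=0$.

By (6) and (16), we conclude that

$$f\le15\omega\lambda<\theta/2\quad\text{on }\{\tau>3,\ u<\theta\}.\tag{18}$$

Now consider

$$\Phi=\frac{(1-\kappa)x_2}{d}+10\kappa x_3-\frac{x_1}{2d}.$$

It satisfies $\dot\Phi=u$ and has oscillation less than one on $\mathcal B$. Hence $u<\theta$ at some time in $(3,3+1/\theta]$. By (17) and (18), this strict inequality persists forever. From 1000 time units later onward,

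$$x_3\le\theta/2+2e^{-100}<2\eta\le\min\{z_1,z_2\}.$$

All four guards are then negative, proving (a).

### C.2 Recurrence

Let the path start in $\overline{\mathcal A}$. We follow it through four phases.

**Rest.** Initially $y_1\le-0.4$. By time $\omega/5$ we have $y_2\le0$. Until then, (D4) keeps $y_1<-0.3$, and so $y_3<0$. From that time on, $y_1,y_2\le0$.

Let $\tau_1$ be the first time at which $y_1=y_2=0$. Before $\tau_1$ we have $y_3<0$, so $f=0$ whenever $u<\theta$. By (17), $u$ remains nonpositive. Thus $f=0$ on $[0,\tau_1]$, and each $x_j$ decays exponentially.

For $\tau\le1/2$, we have $z_1\ge1/2+0.9e^{-1/2}>1.04$. Hence $\tau_1>1/2$.

Suppose that $\tau_1>3/2$. On $[0,3/2]$ we then have $x_3\ge0.98e^{-0.15}>0.84$, so (D3) prevents either $y_k$ from becoming negative once it is nonnegative. One of them must therefore be negative throughout this interval. The corresponding $z_k$ relaxes at unit rate toward $g(Z_k)$, giving

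$$z_k(3/2)\le\max\{1/2+1.1e^{-3/2},\ 2\eta+2e^{-3/2}\}<0.75<x_3(3/2).$$

This contradicts $y_k<0$. Consequently,

$$\tfrac12<\tau_1\le\tfrac32,\qquad x_2(\tau_1)\le2e^{-d/2}<\theta,\qquad 0.84<x_3(\tau_1)<0.952.$$

**Trigger.** Put

$$\tau_2=\inf\{\tau>\tau_1:u>\theta\},\qquad \tau'=\min\{\tau_2,\ \tau_1+(\ln2)/d\}.$$

On $[\tau_1,\tau']$ we have $f\le x_2+\eta$. This follows from (6) where $u<\theta$, and from the identity in (17) with $\dot u=0$ where $u=\theta$. Hence $\dot x_2\le d\eta$, so

$$x_2\le2\eta,\qquad f\le3\eta,\qquad 0.83<x_3<0.953.$$

By (D3), $y_1=y_2=0$ throughout this interval. Equation (15) gives

$$0.74\le\langle T_2\rangle\le2\langle s_2\rangle+2\eta+f,$$

so $\langle s_2\rangle\ge0.36$. Since $\langle s_0\rangle\le f\le3\eta$, (S2) yields $\langle s_2s_3\rangle\ge1/4$. By (6), $f\ge\lambda/4$.

Suppose that $\tau'=\tau_1+(\ln2)/d$. The kernel $2de^{-2dr}-de^{-dr}$ is nonnegative on $[0,(\ln2)/d]$ and has integral $1/4$ there. Variation of constants gives

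$$x_1(\tau')-x_2(\tau')\ge\lambda/16-\theta.$$

Thus $u(\tau')\ge\lambda/16-\theta-\kappa>\theta$, a contradiction. Therefore $\tau_2<\tau_1+(\ln2)/d$.

**Pulse.** Choose $\sigma\in(\tau_2,2)$ with $u(\sigma)>\theta$, close enough to $\tau_2$ that $x_2(\sigma)<0.1$, $x_3(\sigma)<0.96$, and $z_1(\sigma)<1$. Let $\tau_3$ be the next time at which $u=\theta$.

On $(\sigma,\tau_3)$ we have $f\ge1$, and (D4) gives $\dot y_1\le-y_1-1/3$. Hence $y_1<0$ and $y_3<0$ there. It follows that $F=1$ and $T_1=3/2-\eta$ for every policy in use. With $c_j=1-x_j(\sigma)$ and $r=\tau-\sigma$,

$$u=(1-\kappa)c_2e^{-dr}+\kappa c_3e^{-r/10}-c_1e^{-2dr},\tag{19}$$

where $|c_j|\le1$, $c_2>0$, and $c_3>0.04$.

The derivative of the right side, multiplied by $e^{2dr}$, is strictly decreasing. It can therefore change sign only once, from positive to negative. The right side exceeds $\theta$ at $r=0$. It also exceeds $\theta$ at $r=10$, since $4\theta/e-e^{-20d}>\theta$. At $r=50$ it is below $\theta$, since $100e^{-5}\theta+2e^{-50d}<\theta$. Thus $10<\tau_3-\sigma<50$, and the left derivative of $u$ at $\tau_3$ is strictly negative.

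At $\tau_3$, the explicit flow and the equation $u=\theta$ give

$$|1-x_1|,\,|1-x_2|\le e^{-10d},\qquad |x_3-0.99|<0.001,\qquad |z_1-1.5|<0.001.$$

**Return.** Put $\tau_4=\tau_3+1/d$. On $[\tau_3,\tau_4]$ we have $z_1>1.4$, so $y_3<0$ and $f\le1$. The expression for $\dot u$ in (17) is increasing in $f$, and it is strictly negative at $\tau_3$ when $f=1$. Hence $u<\theta$ immediately after $\tau_3$. Then $f=0$, and (17) preserves $u<\theta$ until $\tau_4$. At that time,

$$u\le x_1(\tau_3)e^{-2}-(1-\kappa)x_2(\tau_3)e^{-1}<0.$$

Both $x_3$ and $z_1$ have changed by less than $0.001$, and $y_2\le0$. Therefore $J(\tau_4)\in\mathcal A$. The times $\tau_1<\tau_3<\tau_4<60$ prove (b). □

## D PROOFS OF THE MAIN THEOREMS

### D.1 Proof of Theorem 2

There is $\delta>0$ for which the following two statements hold.

1. With an exact or 1-dominant estimator, a path that is $\delta$-calm from $t_0$ uses the policy $\mathbf 0=(0,0,0,0)$ at every index whose ODE time since $t_0$ lies in $[\tau^*,\tau^*+1]$.
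2. With a 2-dominant estimator, a path that is $\delta$-calm from $t_0$ and has $J_{t_0}\in\mathcal A$ later visits $\{x_2<0.1\}$, then $\{x_2>0.9\}$, and then $\mathcal A$.

Otherwise, we could choose counterexamples with $\delta_n\to0$ and extract a limit path. Proposition 3 and locally uniform convergence would give the asserted behavior for all large $n$, a contradiction. Set $\delta_0=\delta/4$.

Consider an exact or 1-dominant estimator. By Lemma 1(a), statement 1 applies almost surely from every sufficiently late index. Hence $\mu_t=\mathbf 0$ eventually, and Lemma 1(c) gives $J_t\to J^{\mathbf 0}$. Greediness is a closed condition, so $\mathbf 0$ is greedy for its own value. Thus $J^{\mathbf 0}=J^*$.

Now consider a 2-dominant estimator. The set $\mathcal A$ meets $\mathcal B$, for example at points with $(x_1,x_2,x_3,z_1,z_2)=(0,0,0.99,1.5,1)$. Let $\mathcal O$ be a bounded nonempty open set of initial values whose cores lie in $\mathcal A$ and within $\delta/4$ of $\mathcal B$. By Lemma 1(b), the path is $\delta$-calm from $0$ with probability at least $1-C\sum_t\gamma_t^2$. On that event, statement 2 applies at every return to $\mathcal A$. This proves (3). □

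### D.2 Proof of Theorem 1

As $\alpha\uparrow1$, the discounted base values converge to the reference values. Fix $\alpha$ close enough to one that the base instance is $\delta_0$-close. The instances with costs $g^{jk}$ have the same core values, so they are $\delta_0$-close for every $L$. Theorem 2 gives the column for exact evaluation.

For $\beta\in(0,1)$, define the discounted number of visits

$$\nu_k^\beta(i,\mu)=\sum_{n\ge0}\beta^n\,\mathbb P(S_n=Z_k\mid S_0=i,\mu).$$

For every policy,

$$\nu_k^\beta(Z_k,\mu)\ge1,\qquad \nu_k^\beta(i,\mu)\le\frac\lambda\eta<\frac1{2K^2}\quad\text{for }i\in\{X_3,Z_{3-k}\}.\tag{20}$$

For the upper bound, note that a trajectory from either starting state can reach $Z_k$ only by passing through $\{C_0,X_1,X_2,X_3\}$. Its first exit from that set leads to $C_3$ with probability $\lambda$, and otherwise to $U$ or $\partial$. Each visit to $Z_k$ is followed by absorption with probability at least $\eta$.

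In what follows, $i\in\{X_3,Z_1,Z_2\}$, and $L\to\infty$ with $\alpha$ fixed.

**The full return.** The shaping terms cancel along each trajectory, because $Z_k$ is always followed by one of $B_k^\pm$, and these states have no other predecessor. The return is therefore the base return plus

$$L\sum_{n\ge0}\alpha^{n+1}\mathbf 1\{S_n=Z_j\}\,\zeta_{n+1},$$

where $\zeta_{n+1}$ is the fair sign drawn on leaving $Z_j$. The summands are martingale differences. Hence

$$\operatorname{Var}R^{\rm full}(i,\mu)=\alpha^2L^2\,\nu_j^{\alpha^2}(i,\mu)+O(L),\qquad \|R^{\rm full}(i,\mu)\|_\infty=O(L).$$

By (20), the full return is $j$-dominant for large $L$, with $m=\alpha^2L^2/(2K)$.

**The geometric return.** Its mean does not depend on $L$, and its second moment is $(1-\alpha)^{-1}\sum_n\alpha^n\mathbb E[g^{jk}(S_n)^2]$. With $c_\alpha=(\alpha^2+\alpha)/(1-\alpha)$, this gives

$$\operatorname{Var}R^{\rm geo}(i,\mu)=c_\alpha L^4\,\nu_k^\alpha(i,\mu)+O(L^3),\qquad \|R^{\rm geo}(i,\mu)\|_\infty=O(L^2).$$

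By (20), the geometric return is $k$-dominant for large $L$, with $m=c_\alpha L^4/(2K)$. Theorem 2 now gives the remaining two columns. □
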